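\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\epsilon}
\newcommand{\relu}{\mathsf{ReLU}}
\title{\bf The Instruction Set of Looped Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Transformers can be programmed like computers. Their instructions, such as matrix multiplication, are blocks of fixed size whose error is driven to zero by letting the weights diverge. We determine which functions can be obtained in this way. Start from the polynomials and repeatedly take sums of fractions $c/(e^{v_1}+\dots+e^{v_k})$. We prove that a smooth function is a limit of softmax transformers of one fixed size if and only if it is reached in finitely many rounds. If $h$ rounds are needed, the least number of layers is $h$ or $h+1$. The result allows any width, any scratchpad and arbitrary real weights, and it uses no complexity assumption. It follows that no such block can divide, take a square root, invert a matrix or perform ridge regression, and that $T$ steps of SGD on a sigmoid network need $T$ layers. Under a mild bound on the bit length of the weights, division to accuracy $\eps$ needs $(\log\log 1/\eps)^{\Theta(1)}$ loops, so Newton's method is optimal up to a polynomial.
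\end{abstract}

\section{Introduction}

Transformers carry out many numerical tasks at inference time, from arithmetic to regression on examples supplied in the prompt. A common way to explain this ability is to write down weights that make a transformer run a known algorithm \cite{akyurek,giannou,newton}. A particularly general construction is the looped transformer of Giannou et al.~\cite{giannou}. It is a computer, called \texttt{FLEQ}, whose instructions are small transformers known as function blocks. It runs a calculator, a linear algebra library and stochastic gradient descent (SGD).

Most guarantees in that work have a particular form. The size of the network is fixed first, and then for every $\eps>0$ there are weights with error at most $\eps$. Multiplication, for example, is obtained by shrinking the attention scores until the softmax is almost linear, and enlarging the values to compensate. An instruction is thus a \emph{limit} of transformers of one size, with weights that may diverge.

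Not every operation in \cite{giannou} is obtained in this way. Division and square roots need either Newton's iteration or a number of heads that grows with $1/\eps$. SGD needs fresh loops for every step, and the need for loops is argued from conjectures in complexity theory. This leaves open whether a cleverer limit could divide in three layers, or run a thousand SGD steps in ten. The question is hard because weights can diverge at many different rates, these rates pass through nested exponentials, and the resulting huge terms can cancel.

\paragraph{Our Contributions:} We describe all the functions that these limits can produce. Let $\E_0$ be the real polynomials on $\R^m$, and let
\begin{equation}\label{eq:E}
\E_{\ell+1}=\Big\{\text{finite sums of fractions }\ \frac{c}{e^{v_1}+\dots+e^{v_k}}\ \text{ with }k\ge1,\ \ c,v_1,\dots,v_k\in\E_\ell\Big\}.
\end{equation}
Put $\E=\bigcup_\ell\E_\ell$. The \emph{height} of $f\in\E$ is the least $\ell$ with $f\in\E_\ell$.

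\begin{theorem}[Informal]
A smooth function can be approximated to every accuracy by transformers of one fixed size if and only if it belongs to $\E$. The least number of layers equals its height or exceeds it by one. Without smoothness, every such function consists of finitely many pieces from $\E$.
\end{theorem}

Table~\ref{tab} lists the consequences for the three applications of \cite{giannou}.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Function & \# Layers at fixed size & Formal Statement\\
\midrule
Any polynomial & $1$ suffices & Lemma~\ref{lem:poly}\\
A function of height $h$ & $h$ or $h+1$ & Theorem~\ref{thm:main}\\
$1/x$, $\sqrt x$, $\mathbf A^{-1}$, ridge regression & no number suffices & Theorem~\ref{thm:alg}, Corollary~\ref{cor:inv}\\
$\log x$, top eigenvalue & none, even with normalization & Corollary~\ref{cor:eig}\\
$T$ steps of SGD & $T$ or $T+1$ & Theorem~\ref{thm:sgd}\\
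\bottomrule
\end{tabular}
\caption{Layers are counted over all loops. The width, the number of heads and the sequence length are arbitrary, but may not depend on the accuracy.}\label{tab}
\end{table}

The proof replaces a diverging sequence of weights by a single vector of formal asymptotic expansions, runs the transformer on these expansions, and tracks only their real coefficients. The one operation that could create new coefficients is the division inside the softmax. But its denominator is a sum of positive terms, so the leading coefficient cannot cancel and is again a sum of exponentials.

We then make the impossibility results quantitative. Under a mild bound on the bit length of the weights, division and square roots need $\Omega((\log\log1/\eps)^{1/3})$ loops, while Newton's method uses $O(\log\log1/\eps)$. We do not close the gap between these exponents.

\section{Prior Work}

In \cite{giannou}, the authors give fixed-size blocks for addition, transposition, matrix multiplication and sums of sigmoids, and ask what else their calculator can implement. Later work emulates Newton's method in context \cite{newton} and builds looped computers with larger sets of instructions \cite{loom}. These results are constructions, and they do not say which blocks are impossible.

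Lower bounds for transformers mostly concern discrete inputs of growing length. In \cite{merrill}, loops are separated from fixed depth under the assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$. In \cite{chen}, the authors prove an unconditional depth hierarchy for decoders of small width and precision. In \cite{saha}, the authors show that exponential gates do not help arithmetic circuits compute low-degree polynomials exactly. Our setting has unmasked attention, unbounded weights and approximation.

The functions computed by a feedforward architecture usually do not form a closed set \cite{petersen}. The closest earlier results are \cite{kurkova,gori}, which study the closure for perceptron networks with boundedly many units and determine it for restricted classes. We know of no earlier description for arbitrary depth, or for attention. In \cite{yarotsky}, the author shows that with standard activations no fixed architecture approximates all continuous functions. That argument counts oscillations, so it does not exclude a monotone function such as $1/x$.

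Our tools are classical. We use the transseries of \cite{dmm}, where they were applied to nondefinability questions, and Ax's transcendence theorem \cite{ax}. A related closure property for log-analytic functions appears in \cite{kaiser}. The quantitative part uses Khovanskii's bound, as in \cite{karpinski}, and the link between valency and Taylor coefficients developed in \cite{roytwarf}. For iterations that use only rational operations, limits on the speed of convergence are classical \cite{kung}.

\section{Preliminaries}

\paragraph{The transformer architecture.} We use the layer of \cite{giannou}, in exact real arithmetic. It maps a sequence $\mathbf X\in\R^{r\times n}$ of $n$ tokens to $\mathbf X'$, where
\begin{align*}
\mathbf Y&=\mathbf X+\textstyle\sum_{i=1}^H\mathbf V^i\mathbf X\,\sigma_{\rm S}(\mathbf X^\top\mathbf K^{i\top}\mathbf Q^i\mathbf X),\\
\mathbf X'&=\mathbf Y+\mathbf W_2\relu(\mathbf W_1\mathbf Y+\mathbf b_1\mathbf 1^\top)+\mathbf b_2\mathbf 1^\top.
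\end{align*}
Here $\sigma_{\rm S}$ is the columnwise softmax, with the temperature absorbed in $\mathbf Q^i$. We write $\sigma(u)=1/(1+e^{-u})$ for the sigmoid.

\paragraph{Loops and input format.} We count the total number $L$ of layers executed, and let each have its own weights. A block of $l$ layers looped $t$ times is a special case with $L=lt$. The input sequence is any affine function of the operands $x\in\R^m$. It can therefore contain positional encodings, a scratchpad and a program. The output $F(x;\theta)$ is any affine function of the final sequence. The weight vector $\theta$ includes the coefficients of both affine maps. The \emph{shape} of the transformer consists of $L,n,r,H$ and the inner dimensions of its weight matrices.

\begin{definition}
Let $\Omega\subset\R^m$ be a bounded open box. A function $f:\Omega\to\R$ is an \emph{$L$-layer instruction} if, for one shape with $L$ layers, there are weights $\theta_1,\theta_2,\dots$ such that $F(\cdot\,;\theta_k)\to f$ in measure on $\Omega$. It is a \emph{normalized} instruction if the same holds when layer normalizations may be inserted anywhere in the network.
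\end{definition}

Convergence in measure is weaker than uniform or mean-square convergence, which makes our negative results stronger. Vector-valued functions are treated one coordinate at a time.

\paragraph{Circuits.} A \emph{plain circuit} has the following gates: inputs, real constants, binary sums and products, exponentials, and reciprocals of sums of exponential gates. Its size counts gates and wires. The \emph{height} of a gate is the largest number of exponentials on a path ending there, and the height of the circuit is the maximum over its gates. The sets $\E_\ell$ are nested rings, and plain circuits of height at most $\ell$ compute exactly $\E_\ell$. These functions are real analytic on all of $\R^m$.

We also use \emph{test gates} $1_{u>0}$, and \emph{radical gates} $1/u$ and $\sqrt u$, which return $0$ where undefined. A circuit without tests is \emph{regular} at a point if all its divisors are nonzero and all its radicands are positive there. Such points form an open set, on which the circuit is analytic.

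Since $\relu(u)=u\cdot1_{u>0}$, an $L$-layer transformer is a circuit with tests of height at most $L$. Its wiring depends only on the shape. Layer normalization adds radical gates and no height.

\section{Building Transformer Blocks for the Class $\E$}

We store a vector $\mathbf s$ of registers in the first token, and use one-hot positional encodings:
\begin{equation}\label{eq:format}
\mathbf X=\begin{bmatrix}\mathbf s&\mathbf 0&\cdots&\mathbf 0\\ \mathbf e_1&\mathbf e_2&\cdots&\mathbf e_n\end{bmatrix}.
\end{equation}
We say that \emph{one layer implements} a map $G$ if the following holds for one shape. For every bounded set of register vectors and every $\eps\in(0,1/2]$, some layer with weights of magnitude $(1/\eps)^{O(1)}$ preserves the format \eqref{eq:format} exactly and replaces $\mathbf s$ by $\mathbf s+G(\mathbf s)$, up to error $\eps$.

\begin{lemma}[\texttt{fraction}]\label{lem:frac}
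Suppose each coordinate of $G$ is a finite sum of fractions $c/(e^{v_1}+\dots+e^{v_k})$, where $k<n$ and $c,v_j$ are affine in $\mathbf s$. Then one layer implements $G$.
\end{lemma}

\begin{proof}
Use one head per fraction. An affine function of $\mathbf s$ is a linear function of the first token, with the constant term read from the coordinate $\mathbf e_1$. This linear function vanishes on all other tokens. Let the key of token $j$ be $\mathbf e_j$. Let the query of the first token be $(-K,v_1,\dots,v_k,-K,\dots,-K)$, and let its value be $e^Kc$, placed in the target register. The other values are zero. The head adds
\[
\frac{c}{e^{v_1}+\dots+e^{v_k}+(n-k)e^{-K}}
\]
to the target register of the first token. The error is $O(e^{-K})$.

It remains to clear the register rows of the other tokens. Let $b$ be the first positional coordinate, and let $R$ bound the updated registers of the first token. From each register row $u$, the feedforward part subtracts $\relu(u-Rb)-\relu(-u-Rb)$. This equals $0$ on the first token and $u$ on the others.
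\end{proof}

\begin{lemma}[\texttt{polynomial}]\label{lem:poly}
If $n\ge3$, one layer implements any polynomial map $G$.
\end{lemma}

\begin{proof}
We use the standard finite-difference argument \cite{leshno}. Every polynomial is a linear combination of powers $u^k$ of affine forms. Choose $b$ with $\sigma^{(k)}(b)\ne0$. For bounded $u$,
\[
u^k=\frac1{\delta^k\sigma^{(k)}(b)}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(b+j\delta u)+O(\delta).
\]
Each sigmoid is a fraction with two exponentials. Use the heads of Lemma~\ref{lem:frac}, with $\delta$ proportional to $\eps$ and $e^{-K}=\delta^{k+1}$.
\end{proof}

\section{The Complete Instruction Set}

\begin{theorem}\label{thm:main}
Let $f:\Omega\to\R$ be of class $C^\infty$.
\begin{enumerate}
\item If $f\in\E_h$, then $f$ is an $(h+1)$-layer instruction, with uniform convergence.
\item If $f$ is an $L$-layer instruction, then $f$ is the restriction of a function in $\E_L$.
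\end{enumerate}
\end{theorem}

The second part follows from a statement about circuits that needs no smoothness. That statement also covers masks, hardmax attention, and networks with sigmoid, $\tanh$ or SiLU activations, since all of these are circuits with tests.

\begin{theorem}\label{thm:limit}
Let $F(x;\theta)$ be computed by a fixed circuit of height at most $L$, possibly with tests, where $\theta$ lists its constants. Suppose that $F(\cdot\,;\theta_k)\to f$ in measure on $\Omega$.
\begin{enumerate}
\item If there are no radical gates, then there are finitely many disjoint open sets $U_i$, covering $\Omega$ up to a null set, and functions $\varphi_i\in\E_L$ with $f=\varphi_i$ almost everywhere on $U_i$.
\item In general, $f$ agrees almost everywhere on some ball with a circuit of height at most $L$ that has no tests and is regular on that ball.
\end{enumerate}
\end{theorem}

\subsection{Diverging Weights as Formal Series}

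A set or function is \emph{definable} if it is first-order definable, with real parameters, in $\R_{\exp}=(\R,+,\cdot,<,\exp)$. In particular, $F$ is definable jointly in $x$ and $\theta$.

\begin{fact}[o-minimality \cite{wilkie,tame,miller}]\label{f:omin}
A definable function of one variable has a limit in $[-\infty,\infty]$ at $+\infty$. A definable family of nonempty sets has a definable choice function. A definable set with empty interior is null. A definable function on an open set is analytic on each of finitely many disjoint connected open subsets, whose union has full measure.
\end{fact}

\begin{fact}[Marker--Steinhorn \cite{marker}]\label{f:ms}
If a set is definable with parameters in an elementary extension of $\R_{\exp}$, then the set of its real points is definable in $\R_{\exp}$.
\end{fact}

\begin{fact}[Transseries \cite{dmm,dmm2,adh}]\label{f:T}
There is an elementary extension $\TT$ of $\R_{\exp}$ with the following properties.
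\begin{enumerate}
\item Its elements are formal series $\sum_\m a_\m\m$ with real coefficients. The monomials $\m$ form a divisible ordered multiplicative group. Each series has countable support, and every nonempty subset of the support has a largest element. Sums and products are those of formal series, and the sign of a series is the sign of its leading coefficient.
\item Each $u\in\TT$ splits as $u^\uparrow+c+u^\downarrow$, according to whether a monomial is greater than, equal to, or less than $1$. The part $u^\downarrow$ is infinitesimal, $\exp(u^\uparrow)$ is a monomial, and
\[
\exp(u)=\exp(u^\uparrow)\,e^c\sum_{j\ge0}(u^\downarrow)^j/j!.
\]
\item Each coefficient of a product is a finite sum of products of coefficients. If $w$ is infinitesimal, each monomial occurs in only finitely many powers $w^j$, and $(1+w)^{-1}$ and $(1+w)^{1/2}$ are given by their binomial series.
\end{enumerate}
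\end{fact}

A typical element of $\TT$ is the expansion $2e^{t}-t+3+t^{-1}+t^{-2}+\cdots$ as $t\to\infty$.

\subsection{Limits of Transformers}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]\leavevmode

\medskip\noindent\textbf{Step 1 - The limit is definable.} Pass to a subsequence that converges almost everywhere. Let $\theta^*$ be its class in a nonprincipal ultrapower of $\R_{\exp}$. By Fact~\ref{f:ms}, the set
\[
Y=\{(x,y)\in\Omega\times\R:F(x;\theta^*)<y\}
\]
is definable. At each point of convergence, $f(x)=\inf\{y:(x,y)\in Y\}$. After changing $f$ on a null set, we may therefore assume that it is definable.

\medskip\noindent\textbf{Step 2 - The weights follow a definable curve.} For $t\ge1$, consider the vectors $\theta$ for which
\[
\{x\in\Omega:|F(x;\theta)-f(x)|>1/t\}\quad\text{contains no ball of radius }1/t.
\]
This condition is definable, and convergence in measure shows that some $\theta$ satisfies it. Let $\theta(t)$ be a definable choice. For every $x$, the function $F(x;\theta(t))$ has a limit in $[-\infty,\infty]$. Let $N$ be the definable set of points where this limit differs from $f(x)$.

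For $x\in N$, there is a least $t_0(x)\ge1$ such that $|F(x;\theta(t))-f(x)|>1/t$ for all $t>t_0(x)$. If $N$ had interior, the definable function $t_0$ would be continuous, and hence bounded, on some closed ball in $N$. For large $t$ this contradicts the choice of $\theta(t)$. So $N$ is null.

\medskip\noindent\textbf{Step 3 - Run the circuit on series.} Fix $\tau\in\TT$ larger than every real number, and put $\theta^\infty=\theta(\tau)$. Fix a real point $x\in\Omega\setminus N$. For each real $\eps>0$, there is a real $t_1$ such that $|F(x;\theta(t))-f(x)|<\eps$ for all $t>t_1$. This first-order statement also holds in $\TT$. Hence $F(x;\theta^\infty)-f(x)$ is infinitesimal. In other words, $f(x)$ is the coefficient of the monomial $1$ in $F(x;\theta^\infty)$.

\medskip\noindent\textbf{Step 4 - Track the coefficients.} Let $\mathcal C$ consist of the rationals and all coefficients of the entries of $\theta^\infty$. This set is countable and does not depend on $x$. Let $A_\ell$ be the ring of values at $x$ of plain circuits of height at most $\ell$ with constants in $\mathcal C$. For part 2, also allow these circuits to have radical gates, provided they are regular at $x$.

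We claim that when our circuit is run on $(x,\theta^\infty)$, every gate of height at most $\ell$ has all its coefficients in $A_\ell$. We make no claim about its monomials, which may depend on $x$ in any way. We argue by induction on the gates.
\begin{itemize}
\item For inputs, constants and tests the claim is immediate. Sums and products preserve it by Fact~\ref{f:T}.
\item Let the gate be $\exp(u)$, so that $u=u^\uparrow+c+u^\downarrow$ has coefficients in $A_{\ell-1}$. Multiplication by a monomial does not change the set of coefficients. So the coefficients of $\exp(u)$ lie in $e^cA_{\ell-1}\subseteq A_\ell$. The leading coefficient is $e^c$.
\item Let the gate be $1/D$, where $D=\sum_j\exp(u_j)$. The leading term of $\exp(u_j)$ is $e^{c_j}\m_j$ with $c_j\in A_{\ell-1}$. Put $\m=\max_j\m_j$. These terms are positive, so the leading term of $D$ is $\lambda\m$, where
\[
\lambda=\sum_{j:\ \m_j=\m}e^{c_j}.
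\]
Thus $1/\lambda\in A_\ell$. We can write $D=\lambda\m(1+w)$, with $w$ infinitesimal and with coefficients in $A_\ell$. Then $1/D=\lambda^{-1}\m^{-1}\sum_j(-w)^j$ has coefficients in $A_\ell$.
\item In part 2, consider a gate $1/u$ with $u\ne0$, or $\sqrt u$ with $u>0$. Write $u=\lambda\m(1+w)$ in the same way. Now $1/\lambda\in A_\ell$, and $\sqrt\lambda\in A_\ell$ if $\lambda>0$. The binomial series gives the claim. In the remaining cases the gate is $0$.
\end{itemize}
By Step 3, $f(x)\in A_L$.

\medskip\noindent\textbf{Step 5 - From points to pieces.} We now have a countable list of circuits $\varphi$ of height at most $L$, such that at every $x\notin N$ one of them is regular and satisfies $\varphi(x)=f(x)$. Let $U_i$ be the connected open sets on which $f$ is analytic, given by Fact~\ref{f:omin}. For each $i$, some $\varphi$ in the list is regular and equal to $f$ on a subset of $U_i$ of positive measure. A nonzero analytic function on a connected open set has a null zero set. In part 1, $\varphi$ is analytic everywhere, so $f=\varphi$ on $U_i$. In part 2, the subset has positive measure in some ball inside $U_i$ on which $\varphi$ is regular, and $f=\varphi$ on that ball.
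\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, unfold \eqref{eq:E} and reserve a register, initially zero, for each function that appears. The first layer computes the polynomials by Lemma~\ref{lem:poly}. Layer $\ell+1$ computes the functions of level $\ell$ from those of level $\ell-1$ by Lemma~\ref{lem:frac}. The maps being approximated are continuous, so the total error tends to zero uniformly with the errors of the layers.

For part 2, apply Theorem~\ref{thm:limit} and merge the pieces that have the same $\varphi_i$. By continuity, $f=\varphi_i$ on all of $U_i$. The closures of the $U_i$ in $\Omega$ cover $\Omega$. At a common point of two closures, both $\varphi_i$ and $\varphi_j$ would have the Taylor series of $f$, and so would be equal. The closures are therefore disjoint. Since $\Omega$ is connected, there is only one piece.
\end{proof}

\subsection{Recognizing Functions outside the Instruction Set}

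To apply these theorems we use the following result. A family of functions is \emph{independent} if no nontrivial rational combination of them is constant.

\begin{fact}[Ax \cite{ax}]\label{f:ax}
If $v_1,\dots,v_k$, with $k\ge1$, are independent analytic functions on an interval, then $\R(v_1,\dots,v_k,e^{v_1},\dots,e^{v_k})$ has transcendence degree at least $k+1$ over $\R$.
\end{fact}

\begin{lemma}\label{lem:ax}
Consider a circuit without tests in one variable $x$, regular on an interval.
\begin{enumerate}
\item If $v_1,\dots,v_k$ are independent rational combinations of the arguments of its exponential gates, then $x,e^{v_1},\dots,e^{v_k}$ are algebraically independent over $\R$.
\item If its output is algebraic over $\R(x)$, then the degree of the output is a power of two.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, extend $v$ to a maximal independent family of such combinations. Every exponential gate is then algebraic over $\R(e^v)$. So every gate, and hence every $v_i$, is algebraic over $\R(x,e^v)$. By Fact~\ref{f:ax}, the $k+1$ generators of this field are algebraically independent. The case $k=0$ is trivial.

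For part 2, let $v$ be a basis of the free abelian group generated by the arguments modulo constants, and put $Z=e^v$. Every exponential gate is a constant times a Laurent monomial in $Z$. Hence the output lies in a tower of quadratic extensions of $\R(x,Z)$, and its degree over that field is a power of two. By part 1, $\R(x,Z)$ is purely transcendental over $\R(x)$, so the degree over $\R(x)$ is the same.
\end{proof}

\begin{lemma}\label{lem:algpoly}
If $\varphi\in\E$ is algebraic on a nonempty open set, then $\varphi$ is a polynomial.
\end{lemma}

\begin{proof}
First let $m=1$. Take a plain circuit for $\varphi$, and take $Z$ as above. By induction on the gates, $\varphi D(Z)=M(x,Z)$, where $D\in\R[Z^{\pm1}]$ is nonzero and $M\in\R[x,Z^{\pm1}]$. By Lemma~\ref{lem:ax}, the $Z_i$ are algebraically independent over $\R(x)$, and hence over $\R(x,\varphi)$. Comparing the coefficients of a monomial that occurs in $D$ gives $\varphi\in\R[x]$.

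For general $m$, the relation $P(x,\varphi(x))=0$ holds on all of $\R^m$ by analyticity. Choose $x_0$ with $P(x_0,\cdot)\not\equiv0$. On each line through $x_0$, the function $\varphi$ is algebraic and hence polynomial. If infinitely many homogeneous terms of its Taylor series at $x_0$ were nonzero, a direction outside all their zero sets would contradict this.
\end{proof}

\section{The Limits of a Calculator}

Recall that a function is \emph{semialgebraic} if its graph is described by finitely many polynomial equations and inequalities. We call it \emph{piecewise polynomial} if it is a polynomial on each of finitely many disjoint open semialgebraic sets whose union has full measure.

\begin{theorem}\label{thm:alg}
A semialgebraic function is an instruction if and only if it is piecewise polynomial. In that case two layers suffice. In particular, $1/x$ and $\sqrt x$ are not instructions on any interval.
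\end{theorem}

\begin{proof}
A semialgebraic $f$ is analytic and algebraic on each of finitely many disjoint connected open semialgebraic sets of full total measure. If $f$ is an instruction, each of these sets has an open subset on which $f$ agrees with a function in $\E$, by Theorem~\ref{thm:limit}. That function is a polynomial by Lemma~\ref{lem:algpoly}. By analyticity, it equals $f$ on the whole set.

Conversely, a piecewise polynomial function is almost everywhere a finite sum of terms $q_0\prod_j1_{q_j>0}$ with nonzero polynomials $q_j$. Replace each indicator by $\sigma(Kq_j)$. This gives functions in $\E_1$ that converge almost everywhere to $f$ as $K\to\infty$. Their representations differ only in the constant $K$. So the construction in Theorem~\ref{thm:main} approximates all of them with one two-layer shape.
\end{proof}

\paragraph{How many loops does division need?} By Theorem~\ref{thm:alg}, the number must grow with the accuracy. The next theorem bounds the rate. It applies, for example, to $P=xy-1$ and to $P=y^2-x$.

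\begin{theorem}\label{thm:rate}
Let $P\in\mathbb Z[x,y]$ be irreducible, and suppose that no real polynomial $q$ satisfies $P(x,q(x))\equiv0$. Let $g$ be continuous on $[1,2]$ with $P(x,g(x))\equiv0$. There is a constant $C$ with the following property. Suppose a transformer has $L\ge1$ layers, all other shape parameters at most $s$, and weights of magnitude at most $2^B$, where $B\ge2$. Put $S=Ls^4$. Then
\[
\sup_{x\in[1,2]}|F(x;\theta)-g(x)|\ \ge\ B^{-2^{CS^3}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Note that the bound depends on the bit length $B$ of the weights, and not on their magnitude $2^B$. Linearizing the softmax takes only $B=O(\log1/\eps)$.

\begin{corollary}\label{cor:loops}
Fix the shape of a block, and allow weights of magnitude up to $2^B$ with $B=\exp(\sqrt{\ln1/\eps})$. As $\eps\to0$, computing $1/x$ or $\sqrt x$ on $[1,2]$ to accuracy $\eps$ needs $\Omega((\log\log1/\eps)^{1/3})$ loops. For a suitable one-layer shape, $O(\log\log1/\eps)$ loops suffice.
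\end{corollary}

\begin{proof}
Theorem~\ref{thm:rate} gives $\sqrt{\ln1/\eps}\le2^{CS^3}$, and $S$ is proportional to the number of loops. For the upper bound we use the Newton iterations of \cite{giannou}, starting from $y=1/2$. The update $y\gets y(2-xy)$ squares the residual $1-xy$. The update $y\gets y(3-xy^2)/2$ maps the residual $e=1-xy^2\in[0,3/4]$ to $(3e^2+e^3)/4\le e^2$, and a further register holding $xy$ converges to $\sqrt x$. These updates are polynomial, so Lemma~\ref{lem:poly} implements them in one layer. Errors grow by a constant factor per loop, so accuracy $\eps^2$ per loop suffices for small $\eps$.
\end{proof}

\section{Linear Algebra}

\paragraph{Matrix Inversion.} Products and transposes are instructions. Solving a linear system is not, even if it is well conditioned.

\begin{corollary}\label{cor:inv}
The matrix inverse is not an instruction on any box of invertible matrices. For $\lambda>0$, the ridge predictor $(\mathbf A,\mathbf y,\mathbf x)\mapsto\mathbf x^\top(\mathbf A^\top\mathbf A+\lambda\mathbf I)^{-1}\mathbf A^\top\mathbf y$ is not an instruction on any box. If the prompts have a density that is positive on some box, then for every shape the mean squared distance to the ridge predictor has a positive infimum over all weights.
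\end{corollary}

\begin{proof}
Both functions are rational and not polynomial. For the second, take $\mathbf A=t\mathbf e_1\mathbf e_1^\top$, $\mathbf y=\mathbf e_1$ and $\mathbf x=\mathbf e_1$ to get $t/(t^2+\lambda)$. So they are not polynomial on any open set, and Theorem~\ref{thm:alg} applies. If the infimum were zero, some sequence of transformers would converge almost everywhere on the box.
\end{proof}

Restricting to the matrices $x\mathbf I$ shows that the lower bound of Corollary~\ref{cor:loops} also holds for inverting symmetric matrices with spectrum in $[1,2]$.

\paragraph{Power Iteration.} Layer normalization contains a division and a square root, so one might hope that it removes the need for loops. For eigenvalues it does not.

\begin{corollary}\label{cor:eig}
The largest eigenvalue of a symmetric $3\times3$ matrix is not a normalized instruction on any box. Neither is $\log x$.
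\end{corollary}

\begin{proof}
Otherwise, by Theorem~\ref{thm:limit}, a regular circuit computes the eigenvalue on some ball. Choose $\mathbf A$ in this ball whose characteristic polynomial $\chi$ is coprime to the characteristic polynomial $\tilde\chi$ of its lower right $2\times2$ block. This holds generically, since the resultant is a nonzero polynomial in $\mathbf A$. The characteristic polynomial of $\mathbf A+x\mathbf e_1\mathbf e_1^\top$ is $\chi(y)-x\tilde\chi(y)$. It has degree one in $x$ and coprime coefficients, so it is irreducible. The eigenvalue therefore has degree $3$ over $\R(x)$, contradicting Lemma~\ref{lem:ax}. Likewise, a regular circuit for $\log x$ would give one for $x^{1/3}=\exp(\frac13\log x)$.
\end{proof}

\section{The Cost of Learning at Inference Time}

In \cite{giannou}, a 13-layer transformer emulates $T$ steps of SGD on a sigmoid network, to any accuracy, in $O(T)$ loops. We show that this is optimal up to a constant factor. No fixed amount of extra width or scratchpad helps, even for one neuron and one example.

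Consider the network $\xi\mapsto w\,\sigma(\alpha\xi+\beta)+b$ with the squared loss. Fix an example $(\xi,y)$, a step size $\eta\ne0$, and initial values $\alpha_0$, $b_0$ and $w_0\ne0$. The operand is the initial preactivation $z_0=\alpha_0\xi+\beta_0=x$. With $a_t=\sigma(z_t)$ and $\delta_t=w_ta_t+b_t-y$, backpropagation gives
\begin{equation}\label{eq:sgd}
z_{t+1}=z_t-\eta(1+\xi^2)\,\delta_tw_ta_t(1-a_t),\qquad w_{t+1}=w_t-\eta\delta_ta_t,\qquad b_{t+1}=b_t-\eta\delta_t.
\end{equation}
Since $z_T$ is affine in the trained weights, any emulation of SGD computes it.

\begin{theorem}\label{thm:sgd}
On any bounded interval, $x\mapsto z_T$ is a $(T+1)$-layer instruction. It is not an instruction with fewer than $T$ layers, even with normalization.
\end{theorem}

\begin{proof}
The recursion \eqref{eq:sgd} gives a plain circuit $\Gamma_t$ of height at most $t$ for $z_t,w_t,b_t$. The first claim follows from Theorem~\ref{thm:main}.

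By Theorem~\ref{thm:limit}, it suffices for the second claim to prove the following by induction on $t$: $w_t\not\equiv0$, and on no interval is $z_t$ computed by a regular circuit without tests of height at most $t-1$. For $t=0$ we read the latter as saying that $z_0$ is not constant, which is true.

Assume the statement for $t$. Let $\Gamma$ be any circuit without tests, of height at most $t$, that contains $\Gamma_t$ and is regular on an interval. Let $\mathbb F$ be the field generated over $\R$ by its gates. Let $v$ be a maximal independent family of arguments of its exponential gates. Each $v_i$ has height at most $t-1$, and $v$ is empty if $t=0$. By the inductive hypothesis, $z_t$ is not a constant plus a rational combination of the $v_i$. Append the gate $e^{z_t}$. Lemma~\ref{lem:ax} shows that it is transcendental over $\R(x,e^v)$. Since $\mathbb F$ is algebraic over this field, $a_t$ is transcendental over $\mathbb F$.

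By \eqref{eq:sgd}, $z_{t+1}$ and $w_{t+1}$ are polynomials in $a_t$ over $\mathbb F$, of degrees $3$ and $2$. Their leading coefficients $\eta(1+\xi^2)w_t^2$ and $-\eta w_t$ are nonzero. So neither lies in $\mathbb F$, and in particular $w_{t+1}\not\equiv0$. If a regular circuit of height at most $t$ computed $z_{t+1}$, we could include it in $\Gamma$ and get $z_{t+1}\in\mathbb F$, a contradiction.
\end{proof}

The order of quantifiers here is the one used in \cite{giannou}: the shape is chosen before the accuracy. If the shape may grow with $1/\eps$, then Lemma~\ref{lem:poly} already approximates every continuous function in one layer.

\section{Conclusion and Open Problems}

We have determined the smooth functions and the semialgebraic functions that a softmax transformer of fixed size can compute to every accuracy. For smooth functions, we have also determined the required depth to within one layer. Diverging weights provide polynomials and nested exponentials, but no general division and no roots. The loops that a transformer computer spends on inversion, eigenvalues and SGD are therefore necessary.

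Several problems remain. We expect that the exponent $1/3$ in Corollary~\ref{cor:loops} can be raised to $1$, and that the bound on bit length can be dropped, but we have proved neither. For nonsmooth functions of several variables, Theorem~\ref{thm:limit} identifies the formulas on the pieces but not the possible boundaries between them. Finally, activations built from the Gaussian error function, such as the exact GELU, are not covered by our circuits.

\begin{thebibliography}{99}\small
\bibitem{akyurek} E.~Aky\"urek, D.~Schuurmans, J.~Andreas, T.~Ma, D.~Zhou. What learning algorithm is in-context learning? Investigations with linear models. \emph{ICLR}, 2023.
\bibitem{adh} M.~Aschenbrenner, L.~van den Dries, J.~van der Hoeven. The surreal numbers as a universal $H$-field. \emph{J. Eur. Math. Soc.} 21, 2019.
\bibitem{ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.
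\bibitem{bpr} S.~Basu, R.~Pollack, M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{chen} L.~Chen, B.~Peng, H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem{tame} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge, 1998.
\bibitem{dmm} L.~van den Dries, A.~Macintyre, D.~Marker. Logarithmic-exponential power series. \emph{J. London Math. Soc.} 56, 1997.
\bibitem{dmm2} L.~van den Dries, A.~Macintyre, D.~Marker. Logarithmic-exponential series. \emph{Ann. Pure Appl. Logic} 111, 2001.
\bibitem{miller} L.~van den Dries, C.~Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 1994.
\bibitem{giannou} A.~Giannou, S.~Rajput, J.~Sohn, K.~Lee, J.~D.~Lee, D.~Papailiopoulos. Looped transformers as programmable computers. \emph{ICML}, 2023. arXiv:2301.13196.
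\bibitem{newton} A.~Giannou, L.~Yang, T.~Wang, D.~Papailiopoulos, J.~D.~Lee. How well can transformers emulate in-context Newton's method? arXiv:2403.03183, 2024.
\bibitem{gori} M.~Gori, F.~Scarselli, A.~C.~Tsoi. On the closure of the set of functions that can be realized by a given multilayer perceptron. \emph{IEEE Trans. Neural Networks} 9, 1998.
\bibitem{hayman} W.~K.~Hayman. \emph{Multivalent Functions}, 2nd ed. Cambridge, 1994.
\bibitem{kaiser} T.~Kaiser, A.~Opris. Differentiability properties of log-analytic functions. \emph{Rocky Mountain J. Math.} 52, 2022.
\bibitem{karpinski} M.~Karpinski, A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem{khovanskii} A.~G.~Khovanskii. \emph{Fewnomials}. AMS, 1991.
\bibitem{kung} H.~T.~Kung. The computational complexity of algebraic numbers. \emph{SIAM J. Numer. Anal.} 12, 1975.
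\bibitem{kurkova} V.~K\r{u}rkov\'a. Approximation of functions by perceptron networks with bounded number of hidden units. \emph{Neural Networks} 8, 1995.
\bibitem{leshno} M.~Leshno, V.~Lin, A.~Pinkus, S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{marker} D.~Marker, C.~Steinhorn. Definable types in o-minimal theories. \emph{J. Symbolic Logic} 59, 1994.
\bibitem{merrill} W.~Merrill, A.~Sabharwal. A little depth goes a long way: The expressive power of log-depth transformers. arXiv:2503.03961, 2025.
\bibitem{petersen} P.~Petersen, M.~Raslan, F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{roytwarf} N.~Roytwarf, Y.~Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier} 47, 1997.
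\bibitem{saha} B.~Saha, Y.~Xu, C.~Ye, H.~Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.
\bibitem{loom} M.~K.~Turkcan. Loom: A scalable analytical neural computer architecture. arXiv:2604.08816, 2026.
\bibitem{wilkie} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\bibitem{yarotsky} D.~Yarotsky. Elementary superexpressive activations. \emph{ICML}, 2021.
\end{thebibliography}

\appendix
\section{Error Analysis}\label{app}

We prove Theorem~\ref{thm:rate}. The plan is to turn a very good approximation into a solution of a small system of polynomial inequalities. Theorem~\ref{thm:limit} shows that the error in this system cannot tend to zero, and quantifier elimination then bounds it away from zero. We write $\mathbb D(\rho)=\{z\in\mathbb C:|z|<\rho\}$.

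\subsection{Counting Complex Zeros}

\begin{fact}[Khovanskii {\cite[\S1.4]{khovanskii}}]\label{f:kh}
Consider $N$ equations in $\zeta\in\R^N$. Suppose each is a real polynomial of degree at most two in $\zeta$ and in the functions $e^{l_i(\zeta)}$, $\sin l_i'(\zeta)$, $\cos l_i'(\zeta)$, $1\le i\le k$, where $l_i,l_i'$ are linear forms. Then the number of nondegenerate solutions with all $|l_i'(\zeta)|<\pi/2$ is $2^{O((N+k)^2)}$.
\end{fact}

Call a holomorphic function \emph{$p$-valent} if it is constant or takes each value at most $p$ times, counted with multiplicity.

\begin{fact}[Cartwright; see {\cite[Theorem~2.3]{hayman}}]\label{f:cart}
There is an absolute constant $A\ge1$ such that every $p$-valent function $u(z)=\sum_ju_jz^j$ on $\mathbb D(\rho)$, with $p\ge1$, satisfies
\begin{equation}\label{eq:c1}
\sup_{\mathbb D(\rho/2)}|u|\le A^p\max_{0\le j\le p}|u_j|\rho^j.
\end{equation}
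\end{fact}

After enlarging $A$, we also have
\begin{equation}\label{eq:c2}
\sup_{\mathbb D(\rho/2)}|u|\le A^p\sup_{(-\rho,\rho)}|u|.
\end{equation}
To see this, let $M$, $M'$ and $\mu$ be the suprema of $|u|$ on $\mathbb D(\rho/2)$, $\mathbb D(\rho/4)$ and $[-\rho/2,\rho/2]$. Cauchy's estimate and \eqref{eq:c1} give $M\le(4A)^pM'$. The two-constants theorem on each half disc gives $M'\le\mu^\gamma M^{1-\gamma}$ for an absolute $\gamma>0$. Hence $M\le(4A)^{p/\gamma}\mu$.

A plain circuit in one variable is \emph{tame} on a connected open set $U\subseteq\mathbb C$ if the argument $u$ of each exponential gate satisfies $|\operatorname{Im}u|<\pi/2$ on $U$. The exponentials then have positive real part. So, by induction, no denominator vanishes and every gate is holomorphic.

\begin{lemma}\label{lem:val}
If a plain circuit of size $S$ is tame on $U$, then each of its gates is $p$-valent on $U$, with $p=2^{O(S^2)}$ independent of the constants in the circuit.
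\end{lemma}

\begin{proof}
Suppose a nonconstant gate $h$ takes some value $k$ times, with multiplicity. By Rouch\'e's theorem, it takes a nearby value $w$ at $k$ distinct points where $h'\ne0$. Introduce real unknowns for the real and imaginary parts of all gates, including the input. Each gate other than the input gives two equations of the form in Fact~\ref{f:kh}, where a reciprocal $\nu=1/D$ is written as $\nu D=1$. The condition $h=w$ gives two more. At each of the $k$ points, the complex Jacobian determinant is $\pm h'$ times the product of the denominators. So the real system has $k$ nondegenerate solutions, and Fact~\ref{f:kh} bounds $k$.
\end{proof}

\subsection{The Rate of Convergence}

\begin{fact}[Quantifier elimination {\cite[Theorem~14.16]{bpr}}]\label{f:qe}
Let a subset of $\R$ be defined by an existential formula with $N$ quantified variables, using integer polynomials of degree at most $d\ge2$ and coefficient bit length at most $\beta$. Then it is a Boolean combination of sign conditions on integer polynomials of coefficient bit length at most $\beta d^{O(N)}$.
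\end{fact}

If such a set is nonempty and has a positive infimum, then the infimum is a root of one of these nonzero polynomials. By Cauchy's root bound it is at least $2^{-\beta d^{O(N)}}$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Suppose the error is at most $\eps\in(0,1/2]$. Implicit constants may depend on $P$. All circuits below have size $O(S)$, and we fix one $p=2^{O(S^2)}$ for which Lemma~\ref{lem:val} applies to all of them.

\medskip\noindent\textbf{Step 1 - Prune the softmax.} In every softmax column, subtract the largest score, discard the scores that are then below $-\Lambda$, and normalize the rest. This changes the column by at most $2se^{-\Lambda}$ in $\ell_1$. In both the original and the pruned network, attention takes convex combinations, so all activations are at most $(s2^B)^{O(L)}$. On this range each original layer has Lipschitz constant $(s2^B)^{O(L)}$. Hence the output changes by at most $e^{-\Lambda}(s2^B)^{O(L^2)}$. This is at most $\eps$ for
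\[
\Lambda=C_1BS^2+\ln(1/\eps),
\]
where $C_1\ge3$ is a suitable constant.

The pruned network makes $O(S)$ sign tests, for the maxima, the pruning and the ReLUs. Fixing the outcomes of all tests gives one of $2^{O(S)}$ plain circuits; we always retain the score selected as the maximum. Each of these circuits is tame on a complex neighborhood of $[1,2]$. By Lemma~\ref{lem:val}, each tested quantity in it is identically zero or has at most $p$ zeros in $[1,2]$. Remove all these isolated zeros. An interval of length $2\rho_0\ge2^{-O(S^2)}$ remains, on which the outcomes of the tests are constant. Let $x_0$ be its midpoint.

We obtain a plain circuit $f(z)$ with $|f(z)-g(x_0+z)|\le2\eps$ for real $|z|<\rho_0$. The arguments $u_1,\dots,u_q$ of its exponential gates, listed in order, lie in $[-\Lambda,0]$ on this interval. Append gates that compute
\[
h(z)=P(x_0+z,f(z)).
\]
Then $|h|=O(\eps)$ on the same interval.

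\medskip\noindent\textbf{Step 2 - Pass to a complex disc.} Suppose the part of the circuit before the $i$-th exponential is tame on $\mathbb D(\rho_{i-1})$. By Lemma~\ref{lem:val} and \eqref{eq:c2}, $|u_i|\le A^p\Lambda$ on $\mathbb D(\rho_{i-1}/2)$. Schwarz's lemma gives $|u_i-u_i(0)|\le1$ on $\mathbb D(\rho_i)$, where $\rho_i=\rho_{i-1}/(4A^p\Lambda)$. Since $u_i(0)$ is real, the induction continues. So the whole circuit is tame on $\mathbb D(\rho_q)$, and \eqref{eq:c2} gives $|h|=O(A^p\eps)$ on $\mathbb D(\rho_q/2)$.

Let $2^{-k}$ be the largest power of two that is at most $\rho_q/2$. Then $k\le2^{O(S^2)}\ln\Lambda$. By Cauchy's estimate,
\begin{equation}\label{eq:sys}
|u_i^{(j)}(0)|\le j!\,2^{kj}\quad(1\le i\le q,\ 1\le j\le p),\qquad |h^{(j)}(0)|\le\eta\,j!\,2^{kj}\quad(0\le j\le p),
\end{equation}
with $\eta=O(A^p\eps)$.

\medskip\noindent\textbf{Step 3 - Relax to a semialgebraic family.} Keep the wiring, the polynomial $P$ and the integer $k$. Let $x_0$ range over $[1,2]$, and let the constants of $f$ range over $\R$. Replace each gate $\exp(u_i)$ by $y_i\exp(u_i-u_i(0))$, with a free parameter $y_i>0$. This amounts to adding a constant to $u_i$. So all members of the family are plain circuits with one wiring of size $O(S)$, and our circuit is among them. Let $\eta^*$ be the infimum of the numbers $\eta$ for which some member satisfies \eqref{eq:sys}.

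For each reciprocal gate, introduce a variable $\nu$ for its value at $0$, with the equation $\nu\sum_iy_i=1$, where the sum is over the exponentials in its denominator. There are now $O(S)$ variables. The $j$-th derivative at $0$ of the $l$-th gate is an integer polynomial in them, of degree at most $3^l\max(j,1)$. Indeed, suppose the earlier gates have the bound $\Delta\max(j,1)$ with $\Delta\ge1$. The rules of Leibniz and Fa\`a di Bruno then give degree at most $2\Delta\max(j,1)$ for a product, $1+j\Delta$ for an exponential, and $j+1+j\Delta$ for a reciprocal.

Let $W\ge2$ bound the sums of absolute coefficients of these polynomials for $j\le p$. By the same rules, one more gate increases this bound to at most $(2pSW)^{O(p)}$. Thus \eqref{eq:sys} consists of integer polynomial inequalities of degree $2^{O(S^2)}$ and bit length $k2^{O(S^3)}$. By Fact~\ref{f:qe},
\begin{equation}\label{eq:gap}
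\eta^*=0\qquad\text{or}\qquad\eta^*\ge2^{-k2^{O(S^3)}}.
\end{equation}

\medskip\noindent\textbf{Step 4 - Rule out $\eta^*=0$.} Take any member that satisfies \eqref{eq:sys}. Put $r_0=2^{-k}$ and $r_i=r_{i-1}/(2A^p)$. Suppose the circuit before the $i$-th exponential is tame on $\mathbb D(r_{i-1})$. Then \eqref{eq:c1} and \eqref{eq:sys} give $|u_i-u_i(0)|\le A^p$ on $\mathbb D(r_{i-1}/2)$, and so $|u_i-u_i(0)|\le1$ on $\mathbb D(r_i)$. By induction the circuit is tame on $\mathbb D(r_q)$. Applying \eqref{eq:c1} once more gives $|h|\le A^p\eta$ on $\mathbb D(r_q/2)$. This disc does not depend on the member or on $\eta$.

Suppose $\eta^*=0$. Choose members with $\eta\to0$ and with $x_0$ convergent. We obtain plain circuits $f_1,f_2,\dots$ of one wiring such that $P(x,f_l(x))\to0$ uniformly on a fixed interval. Shrink it to a compact interval on which the leading coefficient and the discriminant of $P$ in $y$ do not vanish. There the real zero set of $P$ is a finite union of disjoint analytic graphs, and the compact sets $\{|P|\le\delta\}$ shrink to it as $\delta\to0$. Since each $f_l$ is continuous, a subsequence converges uniformly to one of these graphs. By Theorem~\ref{thm:limit} and Lemma~\ref{lem:algpoly}, the limit is a polynomial on some subinterval. This contradicts the hypothesis on $P$.

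\medskip\noindent\textbf{Step 5 - Conclude.} Put $\lambda=\ln(1/\eps)$. Since $\eta^*=O(A^p\eps)$, the second alternative in \eqref{eq:gap} gives, for some $E=2^{O(S^3)}$,
\[
\lambda\le E\ln\Lambda\le E\ln(C_1BS^2)+E\sqrt\lambda.
\]
So either $\lambda\le4E^2$ or $\lambda\le2E\ln(C_1BS^2)$. In both cases $\lambda\le2^{O(S^3)}\ln B$, which is the claimed bound.
\end{proof}

\end{document}
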